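\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{An Exactly Optimal Robust Auction for All Mean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $n\ge2$ bidders who have private values in $[0,1]$ and share a common prior. He knows only the mean of each value. Nature chooses the joint distribution, the bidders' information and the equilibrium. Che (2022) solves this problem within a class of competitive mechanisms. We solve it among all mechanisms, subject to interim participation, for arbitrary and possibly asymmetric means in $(0,1)$. The optimal revenue guarantee has an explicit formula and strictly exceeds the best guarantee of dominant-strategy, ex post individually rational auctions. It is attained exactly, for all means at once, by one mechanism that depends only on $n$ and has an undominated equilibrium under every information structure. This mechanism uses an integer game, and its payments are not uniformly bounded. For given means, a finite mechanism comes arbitrarily close in all of its equilibria.
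\end{abstract}

\section{Introduction}

The optimal auction of Myerson (1981) requires a seller who knows the distribution of values and knows that values are independent. Suppose that he knows only a range and a mean for each bidder. Values may be correlated, and bidders may know a good deal about one another. How much revenue can he be sure of?

Che (2022) answers this question for \emph{competitive} mechanisms, which never serve a bidder whose value is commonly known to be below a rival's. In that class a second-price auction with a random reserve price is optimal. He also shows that a mechanism outside the class earns more against his worst-case distribution, although it fails against other distributions. The unrestricted problem is thus left open.

We solve the unrestricted problem. Let $H(p)=p+(1-p)\ln(1-p)$, an increasing bijection of $[0,1]$. With $n\ge2$ bidders, private values in $[0,1]$, a common prior and interim participation, the optimal guarantee at means $m\in(0,1)^n$ is
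\begin{equation}\label{eq:R}
R^*(m)=1-\sup_{0<\gamma\le1}\ \gamma\prod_{j=1}^nH^{-1}\Big(\min\Big\{1,\frac{1-m_j}{\gamma}\Big\}\Big).
\end{equation}
Theorem \ref{thm:main} gives an exact saddle point with this value.

The solution has three features. First, the competitive restriction always costs revenue, and so does the restriction to dominant-strategy, ex post individually rational auctions. With five bidders of mean $1/2$, the guarantee rises from Che's $0.427$ to $0.496$. Second, the worst case has independent values, so the seller would gain nothing from learning that values are independent. Third, the same mechanism is optimal for every $m$. The means determine the guarantee, but the seller does not need to know them.

The argument rests on a dichotomy. We show that an environment with means below one either allows the seller to earn strictly more than $R^*(m)$, or has beliefs of a very special form. In the first case, the excess pays for surveying the bidders to confirm that it is there. In the second case there may be no excess, but the special form can be confirmed at no cost, by offering bets that nobody takes.

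The exact mechanism is a benchmark rather than a practical proposal. It removes unwanted equilibria with an integer game, a device that goes back to Maskin (1999) and is criticized by Jackson (1992). Its payments are also not uniformly bounded. The value $R^*(m)$ is not an artifact of these devices, since for given means a finite mechanism approaches it in all of its equilibria (Proposition \ref{prop:finite}).

Several papers besides Che's use the same mean constraints. Carrasco et al.\ (2018) solve the case of one buyer. Ko\c{c}yi\u{g}it et al.\ (2020) optimize over dominant-strategy mechanisms that serve only a highest bidder. Suzdaltsev (2020) optimizes over deterministic dominant-strategy mechanisms, and his linear score auction is one component of our mechanism.

Chen and Yang (2020) minimize Myerson's revenue over independent distributions. For equal means our worst case is theirs, and we borrow their change of variables to the distribution of virtual values. Bachrach and Talgam-Cohen (2022) and Zhang (2022) attain this bound with two bidders whose values are known to be i.i.d. We attain it with any number of bidders and unknown correlation. Bachrach et al.\ (2026) show that second-price auctions are optimal among all mechanisms when the seller knows the mean of an order statistic. Proposition \ref{prop:ds} shows that this fails for the means of individual values. It also contrasts with Chung and Ely (2007), whose foundation for dominant strategies allows beliefs without a common prior.

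Brooks and Du (2021b) solve the problem with known means when values may be interdependent. Their mechanism does not use the fact that bidders know their own values. From that paper, Du (2018) and Brooks and Du (2021a) we take the method of bounding revenue through small upward deviations.

We use several other known ideas. Prices that depend on opponents' types come from Cr\'emer and McLean (1988), and holding reports to a fixed distribution resembles the quotas of Jackson and Sonnenschein (2007). Brooks (2013) has an uninformed seller survey the bidders, and Samet (1998) recovers a common prior from iterated expectations. Even finite games can lack measurable equilibria on general type spaces (Simon, 2003), so we construct equilibria from monotone variational inequalities, as in Ui (2016).

Section \ref{sec:model} sets out the model. Section \ref{sec:worst} constructs the worst-case distribution, Section \ref{sec:opt} constructs the optimal mechanism, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

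\section{Model}\label{sec:model}

There is one good and $n\ge2$ bidders with quasilinear utility. Bidder $i$ has value $v_i\in[0,1]$, and we call $c_i=1-v_i$ her \emph{shortfall}. The set $\mathcal P(m)$ consists of the distributions $F$ on $[0,1]^n$ with mean vector $m$.

An information structure $I$ draws signals, in arbitrary measurable spaces, conditional on the values. Bidder $i$'s type $\tau_i$ consists of her value and her signal. The pair $(F,I)$ defines a common prior on types, which we call an \emph{environment}. We write $\E_i$ for expectation conditional on $\tau_i$. Under the information structure $I_0$, bidders learn only their own values.

A mechanism $M$ specifies measurable action sets, allocation probabilities $x_i(a)\ge0$ with $\sum_ix_i(a)\le1$, and payments $t_i(a)$. A profile of possibly mixed strategies is an \emph{equilibrium} if, almost surely, each bidder's action maximizes her expected payoff given her type, and this payoff is nonnegative. Participation is thus interim, as in condition (IR-0) of Che (2022).

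Revenue is $\sum_i\E\big[\E[t_i\mid\tau_i,a_i]\big]$. Each inner expectation is at most one by participation, so this is well defined. It equals $\E\sum_it_i$ whenever payments are integrable. We take expectations in this order because, in our mechanism, a bidder's payment is bounded for each of her actions but not uniformly over them.

Following Che (2022), $\mathcal R(M,I,F)$ is the infimum of revenue over equilibria in undominated strategies, and is zero if there is none. The \emph{guarantee} of $M$ at $m$ is the infimum of $\mathcal R(M,I,F)$ over $F\in\mathcal P(m)$ and all $I$.

\section{Worst-case Distribution}\label{sec:worst}

\subsection{Two bidder example}

Let both means be $m$, and let $q$ solve $q(1-\ln q)=m$. Suppose that values are independent, with $\Pb(v_i\ge z)=q/z$ on $[q,1]$. Virtual values are zero except at $v_i=1$, so no mechanism earns more than $1-(1-q)^2$. At $m=1/2$ this is $0.339$, whereas the best competitive guarantee is $0.317$.

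Here is an informal reason why correlation cannot push revenue below this bound. Let each bidder buy a \emph{rank}, and let the allocation depend only on ranks. Make the prices of ranks depend on the opponent's type, in such a way that the chosen rank is uniformly distributed whatever that type is. Then ranks are independent even if values are not. Since no bidder wants a slightly better rank, revenue is at least a virtual surplus of the kind that arises under independence.

\subsection{The worst case with $n$ (possibly asymmetric) bidders}

\paragraph{Active bidders.}
The series $H(p)=\sum_{k\ge2}p^k/(k(k-1))$ shows that $\ln H$ is strictly convex in $\ln p$. The reciprocal of its slope,
\[
e(p)=\frac{H(p)}{pH'(p)},\qquad e(1)=0,
\]
is continuous and decreases strictly from $1/2$ to $0$. Call $p\in(0,1]^n$ \emph{admissible} if $\sum_je(p_j)\le1$. Write $q_j=1-p_j$, and call bidder $j$ \emph{active} if $p_j<1$. The set of \emph{scales} is $\Gamma(p)=[0,1]$ if $\sum_je(p_j)=1$, and $\Gamma(p)=\{1\}$ otherwise. In the first case at least three bidders are active.

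For $m\in[0,1)^n$ and $\gamma\in(0,1]$, define $p_j$ by
\begin{equation}\label{eq:p}
H(p_j)=\min\{1,(1-m_j)/\gamma\}.
\end{equation}
The sum $\sum_je(p_j)$ is continuous in $\gamma$, zero for small $\gamma$, and strictly increasing once it is positive. Take $\gamma=1$ if the sum is at most one there. Otherwise take the unique $\gamma$ at which it equals one. We call the resulting pair $(p,\gamma)$ the \emph{parameters} of $m$.

\paragraph{Nature's strategy.}
For the active bidders, let $r_j$ be independent with
\begin{equation}\label{eq:r}
\Pb(r_j\le\rho)=\frac{q_j}{1-\rho},\qquad0\le\rho\le p_j .
\end{equation}
Then $\E r_j=H(p_j)$. Let $G^{p,\gamma}$ be the joint law of the variables $\gamma r_j$. Under the worst-case distribution $F^*\in\mathcal P(m)$, the active bidders' shortfalls have law $G^{p,\gamma}$, and each inactive bidder has value $m_j\le1-\gamma$. An active bidder's virtual value is $1$ when $v_j=1$ and is $1-\gamma$ otherwise.

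\paragraph{The score auction.}
Given an admissible $p$, each active bidder reports a shortfall $\hat c_j\in[0,p_j]$ and has score $\hat c_j/p_j$. If $\Gamma(p)=\{1\}$, the seller enters a score of his own, uniform on $[0,1]$. The lowest score takes the good, with ties broken at random. A winning bidder $j$ pays $1-p_j\cdot(\text{lowest competing score})$.

Truthful reporting is dominant when $c_j\le p_j$. If the reports have law $G^{p,\gamma}$ with $\gamma\in\Gamma(p)$, the auction maximizes virtual surplus and leaves no rent to the lowest values. Its revenue is therefore $1-\gamma\prod_jp_j$.

\paragraph{Supporting affine functions.}
For admissible $p$, define the nondecreasing affine function
\[
\Lambda_p(v)=1-\Big(\prod_jp_j\Big)\Big[1-\sum_je(p_j)+\sum_je(p_j)\frac{1-v_j}{H(p_j)}\Big].
\]

\begin{lem}\label{lem:aff}
Let $p$ be admissible, $p'\in[0,1]^n$ and $\gamma'\in[0,1]$. If $1-v_j\ge\gamma'H(p'_j)$ for all $j$, then
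\[
1-\gamma'\prod_jp'_j\ \ge\ \Lambda_p(v).
\]
When $\gamma'=1$, equality requires that $p'=p$ or that $p'_j=0$ for every active $j$.
\end{lem}

\begin{proof}
Strict convexity gives $p'_j/p_j\le(H(p'_j)/H(p_j))^{e(p_j)}$ for active $j$, with equality only if $p'_j\in\{0,p_j\}$. For inactive $j$ we have $p_j'/p_j\le1$. The weighted inequality of arithmetic and geometric means then gives
\[
\prod_j\frac{p'_j}{p_j}\le1-\sum_je(p_j)+\sum_je(p_j)\frac{H(p'_j)}{H(p_j)} .
\]
Multiply by $\gamma'\prod_jp_j$ and use $\gamma'\le1$ to obtain the claim. If the two sides above are equal and positive, then $p'=p$. If both are zero, then $p'_j=0$ for every active $j$.
\end{proof}

Define $R^*$ on all of $[0,1]^n$ by \eqref{eq:R}. Lemma \ref{lem:aff} gives $R^*\ge\Lambda_p$ for every admissible $p$. If $(p,\gamma)$ are the parameters of $m$, then the bracket in $\Lambda_p(m)$ equals $\gamma$, and hence
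\begin{equation}\label{eq:touch}
R^*(m)=1-\gamma\prod_jp_j=\Lambda_p(m).
\end{equation}

\begin{thm}\label{thm:upper}
Let $m\in(0,1)^n$. Under $(F^*,I_0)$, no equilibrium of any mechanism has revenue above $R^*(m)$, and the score auction attains this amount.
\end{thm}

\begin{proof}
Types are independent. By Myerson (1981), revenue is at most the expected highest nonnegative virtual value, which is $1-\gamma\prod_jp_j$. Now apply \eqref{eq:touch}.
\end{proof}

The score auction is a best response to $F^*$, but neither it nor any auction of its kind guarantees $R^*(m)$.

\begin{prop}\label{prop:ds}
For every $m\in(0,1)^n$ there are $F\in\mathcal P(m)$ and $R'<R^*(m)$ such that every dominant-strategy, ex post individually rational direct mechanism, randomized or not, earns at most $R'$ under $F$ with truthful reports.
\end{prop}

\begin{proof}See Appendix \ref{app:ds}.\end{proof}

The optimal competitive auction of Che (2022) is such a mechanism, so its guarantee is always strictly below $R^*(m)$. When all means are $1/2$, the two compare as follows.
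\begin{center}
\begin{tabular}{lcccc}
\hline
Number of bidders&2&3&5&10\\\hline
Competitive guarantee&0.317&0.377&0.427&0.464\\
$R^*(m)$&0.339&0.455&0.496&0.49998\\\hline
\end{tabular}
\end{center}

\section{Optimal Unrestricted Mechanism}\label{sec:opt}

\subsection{Markets and tight environments}

A \emph{market} consists of a finite message set for each bidder, an allocation rule $x$ on message profiles, and a number $\eta\in(0,1)$. Bidder $j$ chooses a lottery $y_j$ over her messages, and the seller draws the messages independently. Given a vector $\pi_j$ of prices for her messages, she pays
\[
\pi_j\cdot y_j-\eta\,(1-|y_j|^2).
\]
The small rebate makes her payoff strictly concave in $y_j$.

A \emph{market equilibrium} consists of a market, bounded price functions $\pi_j(\tau_{-j})$, and strategies $y_j(\tau_j)$ that are mutual best replies at these prices and give nonnegative interim payoffs. Its \emph{net revenue} is $\sum_j\E[\pi_j\cdot y_j]-n\eta$.

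Given an admissible $p$, the \emph{reference shortfall} $\bar c$ is $1$ if $\Gamma(p)=\{1\}$. Otherwise it is $c_j/H(p_j)$ for the first active bidder $j$. An environment whose means have parameters $(p,\gamma)$ is \emph{tight} if, almost surely:
\begin{itemize}
\item[(T1)] each bidder's belief about her active opponents' shortfalls is a mixture over $\gamma'\in\Gamma(p)$ of the corresponding marginals of $G^{p,\gamma'}$;
\item[(T2)] each inactive bidder $k$ has $c_k\ge\E_k\bar c$.
\end{itemize}
The next lemma is the main step of the paper.

\begin{lem}\label{lem:dich}
Consider an environment with types in $[0,1]$ and means $m\in[0,1)^n$. Either it has a market equilibrium with net revenue strictly above $R^*(m)$, or it is tight.
\end{lem}

\begin{proof}See Appendix \ref{app:dich}.\end{proof}

\subsection{The mechanism}

In the mechanism $M^*$, a bidder may opt out, in which case she receives and pays nothing. Otherwise she names a \emph{plan}, sends the reports that the plan requires, and may add a \emph{challenge}.

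If all bidders name the same plan, it is carried out. If not, the seller keeps the good and fines each bidder who has not opted out one unit. If some bidder opts out, each bidder who has not done so also receives two units.

\paragraph{Plans.}
There are three kinds of plan.
\begin{enumerate}
\item A \emph{sale} of the good to a named bidder at price $1$.
\item The \emph{score auction} for a named admissible $p$.
\item An \emph{audited market}, given by a market, an integer $B\ge1$ and a number $\delta\in(0,1)$.
\end{enumerate}

In an audited market, bidder $j$ reports a value $w_j\in[0,1]$, a lottery $y_j$ and a label in $[0,1]$. She also sets the prices of bidder $j+1$, with bidders indexed modulo $n$. To do so she submits a sequence of rational step functions of the labels of the bidders other than $j+1$, with entries in $[-B,B]$. Their coordinatewise upper limit, at the reported labels, is $\pi_{j+1}$.

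With probability $1-\delta$ the seller runs the market. With probability $\delta$ he runs the \emph{value test} of Becker, DeGroot and Marschak (1964): he draws a bidder $j$ and a price in $[0,1]$ uniformly, and sells at that price if $w_j$ exceeds it.

\paragraph{The audit.}
In an audited market, bidder $j$ also submits a forecast $\hat\pi_j$ of her own price vector, with entries in $[-B,B]$. Let $\zeta_j\in\mathbb R^{1+n}$ have $\hat\pi_j\cdot y_j$ in coordinate $0$, $w_j$ in coordinate $j$, and zeros elsewhere. Put $z^1=0$, and $\zeta_k=0$ for $k>n$. For each $k\ge2$, bidder $k$ (modulo $n$) submits a forecast $z^k\in[-nB,nB]^{1+n}$ of $z^{k-1}+\zeta_{k-1}$.

Each forecast earns a positive multiple of a constant minus its squared error. The constants and weights are chosen so that the rewards are nonnegative and total at most $\delta$. No bidder's action affects anything that she forecasts.

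Let $(\hat R,\hat m)$ be the coordinatewise upper limit of $\frac1k(z^1+\dots+z^k)$. Every bidder is fined one unit unless $\hat m\in[0,1]^n$ and
\begin{equation}\label{eq:audit}
(1-\delta)(\hat R-n\eta)-\delta\ \ge\ R^*(\hat m).
\end{equation}

\paragraph{Challenges.}
A challenger names an integer $d\ge1$, pays $1/d$, and is exempt from all fines. If her plan is a score auction, she may add one of the following, which takes effect if the plan is carried out.
\begin{itemize}
\item She may \emph{bet}. She names a continuous function of her active opponents' reports, bounded by one in absolute value, whose mean under $G^{p,\gamma'}$ is nonpositive for every $\gamma'\in\Gamma(p)$. She receives its realized value.
\item If she is inactive, she may \emph{demand} the good. The auction is then cancelled. The first bidder who demands the good buys it at price $1-\bar c$, computed from the reports.
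\end{itemize}

The mechanism $M^*$ depends only on $n$. Our main result is that it is optimal at every vector of means.

\begin{thm}\label{thm:main}
Let $n\ge2$, $m\in(0,1)^n$ and $F\in\mathcal P(m)$, and let $I$ be any information structure. Then $M^*$ has an equilibrium in undominated strategies, and every equilibrium of $M^*$ has revenue at least $R^*(m)$. Consequently, for every mechanism $M$,
\[
\mathcal R(M,I_0,F^*)\ \le\ \mathcal R(M^*,I_0,F^*)=R^*(m)\ \le\ \mathcal R(M^*,I,F).
\]
\end{thm}

\begin{proof}See Appendix \ref{app:main}.\end{proof}

A challenge is never made in equilibrium, since a larger $d$ is always better. An equilibrium must therefore leave nothing worth challenging, which is what makes verification free in tight environments. A seller who knows the means and accepts a small loss needs neither challenges nor the audit.

\begin{prop}\label{prop:finite}
For every $m\in(0,1)^n$ and $\varepsilon>0$ there is a mechanism with finite action sets, each containing an action with payoff identically zero, such that every equilibrium under any $F\in\mathcal P(m)$ and any $I$ has revenue at least $R^*(m)-\varepsilon$.
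\end{prop}

\begin{proof}See Appendix \ref{app:finite}.\end{proof}

This finite mechanism has an equilibrium whenever there are finitely many types. We do not claim that it has one on every type space.

\section{Conclusion}\label{sec:conc}

With private values in $[0,1]$, a common prior and interim participation, the optimal guarantee under mean constraints is Myerson's revenue for an explicit independent distribution. One mechanism attains it for all means. We do not know whether exact attainment is possible with uniformly bounded payments or without an integer game. Nor do we determine the optimal guarantee among randomized dominant-strategy, ex post individually rational auctions, which Proposition \ref{prop:ds} shows to be strictly smaller.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bachrach, N., Y.-C. Chen, I. Talgam-Cohen, X. Yang and W. Zhang (2026). Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.
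\item Bachrach, N. and I. Talgam-Cohen (2022). Distributional robustness: From pricing to auctions. arXiv:2205.09008.
\item Becker, G., M. DeGroot and J. Marschak (1964). Measuring utility by a single-response sequential method. \emph{Behavioral Science} 9.
\item Brooks, B. (2013). Surveying and selling: Belief and surplus extraction in auctions. Working paper.
\item Brooks, B. and S. Du (2021a). Optimal auction design with common values: An informationally robust approach. \emph{Econometrica} 89.
\item Brooks, B. and S. Du (2021b). Maxmin auction design with known expected values. Working paper.
\item Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira (2018). Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory} 177.
\item Che, E. (2022). Distributionally robust optimal auction design under mean constraints. arXiv:1911.07103 (first version 2019).
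\item Chen, Y.-C. and X. Yang (2020). Information design in optimal auctions. arXiv:2010.08990.
\item Chung, K.-S. and J. Ely (2007). Foundations of dominant-strategy mechanisms. \emph{Review of Economic Studies} 74.
\item Cr\'emer, J. and R. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56.
\item Du, S. (2018). Robust mechanisms under common valuation. \emph{Econometrica} 86.
\item Dunford, N. and J. Schwartz (1958). \emph{Linear Operators, Part I}. Interscience.
\item Jackson, M. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59.
\item Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75.
\item Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Ko\c{c}yi\u{g}it, \c{C}., G. Iyengar, D. Kuhn and W. Wiesemann (2020). Distributionally robust mechanism design. \emph{Management Science} 66.
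\item Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66.
\item Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6.
\item Samet, D. (1998). Iterated expectations and common priors. \emph{Games and Economic Behavior} 24.
\item Simon, R. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. \emph{Israel Journal of Mathematics} 138.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\item Suzdaltsev, A. (2020). An optimal distributionally robust auction. arXiv:2006.05192.
\item Ui, T. (2016). Bayesian Nash equilibrium and variational inequalities. \emph{Journal of Mathematical Economics} 63.
\item Zhang, W. (2022). Information-robust optimal auctions. arXiv:2205.04137.
\end{list}}

\appendix
\section{Proofs}

We use four standard facts.
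\begin{itemize}
\item[(F1)] For a function that is affine and continuous in each variable on a product of two convex sets, one of them compact, supremum and infimum can be exchanged (Sion, 1958).
\item[(F2)] If $T$ is Lipschitz and strongly monotone on a nonempty closed convex subset of a Hilbert space, some $y$ in the set has $\langle Ty,y'-y\rangle\ge0$ for all $y'$ in the set. Indeed, a small projected step along $-T$ is a contraction.
\item[(F3)] Let $T$ be a product of finitely many conditional expectations and let $f$ be bounded. The Ces\`aro averages of $T^kf$ converge almost surely to $\E[f\mid\mathcal C]$, where $\mathcal C$ is the intersection of the completed $\sigma$-fields. This follows from the mean and pointwise ergodic theorems (Dunford and Schwartz, 1958, Chapter VIII), because a fixed point of a product of orthogonal projections is fixed by each of them.
\item[(F4)] The projection of a Borel subset of a product of Polish spaces is universally measurable, and admits a universally measurable selection (Kechris, 1995, Theorems 18.1 and 21.10).
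\end{itemize}

\subsection{Proof of Proposition \ref{prop:ds}}\label{app:ds}

If $\gamma=1$ then all bidders are active, and otherwise at least three are. Say that bidders $1$ and $2$ are active. Let $Z=\{v_1=v_2=1\}$, and let $F'$ be $F^*$ conditioned on the complement of $Z$. Denote its mean by $m'$. Let $\varphi(v)$ be $1$ if some value equals $1$, and $1-\gamma$ otherwise.

Every mechanism in the class earns at most $\E_{F'}\varphi$ under $F'$. To see this, condition on $v_{-i}$. If $v_i$ has the same conditional law as under $F^*$, Myerson's bound for one buyer gives $\E[t_i\mid v_{-i}]\le\E[\varphi x_i\mid v_{-i}]$. Otherwise an opponent has value $1$, and $t_i\le x_i=\varphi x_i$.

The function $\varphi-\Lambda_p$ has mean zero under $F^*$ and is nonnegative on $Z$. It is positive on a part of $Z$ with positive probability. If $n=2$, this is because $e(p_1)+e(p_2)<1$. If $n\ge3$, it is because a third active bidder may have a value below $1$. Hence $\E_{F'}\varphi=\Lambda_p(m')-\kappa$ for some $\kappa>0$.

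For small $\varepsilon$ let $m^\varepsilon=(m-\varepsilon m')/(1-\varepsilon)$. Construct an independent $F^\varepsilon\in\mathcal P(m^\varepsilon)$ in the same way as $F^*$, keeping $\gamma$ fixed and using \eqref{eq:p}. Revenue under $F^\varepsilon$ is at most $J(m^\varepsilon)$, where
\[
J(\mu)=1-\gamma\prod_jH^{-1}(\min\{1,(1-\mu_j)/\gamma\}).
\]
Since $H'(1)=\infty$, the function $J$ is differentiable at $m$, and its value and gradient there are those of $\Lambda_p$. Revenue under $(1-\varepsilon)F^\varepsilon+\varepsilon F'\in\mathcal P(m)$ is therefore at most $R^*(m)-\varepsilon\kappa+o(\varepsilon)$. \qed

\subsection{Revenue curves and ranks}

A \emph{revenue curve} is a concave nondecreasing function $\Phi$ on $[0,1]$ with $0\le\Phi(u)\le u$. Its \emph{mean} is $\int_0^1\Phi(u)\,du/u$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$.

\begin{lem}\label{lem:curve}
Let $m\in[0,1)^n$ have parameters $(p,\gamma)$, and let $\Phi_j$ be revenue curves with means $\mu_j$. Then $\E\max_j\Phi'_j(U_j)\ge\Lambda_p(\mu)$. If $\mu\ge m$ and the left side is at most $R^*(m)$, then every active $j$ has $\mu_j=m_j$ and $\Phi_j(u)=(1-\gamma)u+\gamma\min\{u,q_j\}$.
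\end{lem}

\begin{proof}
Let $p'_j(z)=\Pb(\Phi'_j(U_j)\le z)$. We have $\mu_j=\int_0^1\Phi'_j(u)\ln(1/u)\,du$, and $\Phi'_j$ is nonincreasing. Hence
\[
1-\mu_j=\int_0^1H(p'_j(z))\,dz,\qquad\E\max_j\Phi'_j(U_j)=\int_0^1\Big(1-\prod_jp'_j(z)\Big)dz .
\]
Apply Lemma \ref{lem:aff} at each $z$, with $\gamma'=1$ and $v_j=1-H(p'_j(z))$, and integrate.

Under the further hypotheses, equality holds for almost every $z$, and $\mu_j=m_j$ for active $j$. For such $j$, the nondecreasing function $p'_j$ takes only the values $0$ and $p_j$. By \eqref{eq:p}, it switches at $z=1-\gamma$. This determines $\Phi_j$.
\end{proof}

Fix $N\ge2$. The \emph{ranks} are $S=\{0,\dots,N-1\}$, with $0$ the best, and $\avg$ denotes the uniform average. A \emph{rank rule} is an allocation rule $x$ on $S^n$ with $x_j(s)=0$ whenever $s_j=N-1$. Write $X_j(s_j)=\avg_{s_{-j}}x_j(s)$. For a function $f$ on $S$, let
\[
Df(s)=s\,\big(f(s-1)-f(s)\big),\qquad Df(0)=0,
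\]
and let $D_j$ apply this operator to coordinate $j$.

\begin{lem}\label{lem:rank}
For any $V_j:S\to[0,1]$ there are revenue curves $\Phi_j$ and a rank rule $x$ such that
\[
\sum_j\avg(V_j\,DX_j)\ge\E\max_j\Phi'_j(U_j)\qquad\text{and}\qquad\Phi_j(u)\ge uV_j(\lceil Nu\rceil),
\]
where $V_j(N)=0$. In particular, $\Phi_j$ has mean at least $\avg V_j-1/N$.
\end{lem}

\begin{proof}
Let $\tilde\Phi_j$ interpolate linearly the points $(s/N,\,sV_j(s)/N)$ for $0\le s\le N$. Summation by parts gives $\avg(V_jDX_j)=\E[\tilde\Phi'_j(U_j)X_j(\lfloor NU_j\rfloor)]$. Give the good to a bidder with the highest positive slope. This is a rank rule, because the last slope is nonpositive. It yields $\E\max_j\tilde\Phi'_j(U_j)^+$.

Let $\Phi_j$ be the least nondecreasing concave majorant of $\tilde\Phi_j$. Its slope is obtained by averaging $\tilde\Phi'_j$ over intervals and taking the positive part, so Jensen's inequality gives the first claim. The second holds because $\Phi_j(u)/u$ is nonincreasing.
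\end{proof}

\subsection{Proof of Lemma \ref{lem:dich}}\label{app:dich}

Suppose that no market equilibrium has net revenue above $R^*=R^*(m)$. We show that the environment is tight.

In Steps 1--5, fix a bidder $i$. Let $\mathcal H$ be the closure in $L^2$ of the variables $\E_if$, where $f$ is a bounded function of $\tau_{-i}$. It contains the constants. Steps 1--4 reduce the seller's problem to posting a price from $\mathcal H$ to bidder $i$. Steps 5 and 6 draw the consequences of the fact that no such price is profitable.

\paragraph{Step 1: A menu for bidder $i$ and ranks for the others.}
Fix $N$. A \emph{slice} $\sigma$ is an allocation rule that depends only on $s_{-i}\in S^{n-1}$ and gives nothing to any $j\ne i$ with rank $N-1$. Let $\mathcal V_N$ be the set of families $V=(V_j(s))_{j\ne i,\,s\in S}$ with
\[
V_j(s)\in\mathcal H,\qquad0\le V_j(s)\le1,\qquad\avg V_j=\E_iv_j .
\]
This set is convex and weakly compact. Define
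\[
X^\sigma=\avg\sigma_i,\qquad W^\sigma(V)=\sum_{j\ne i}\avg_{s_{-i}}\big(V_j(s_j)\,D_j\sigma_j(s_{-i})\big)\in\mathcal H .
\]

A \emph{menu} is a compact set of items $(\sigma,\theta)$, with $\theta$ in a Euclidean space, together with a bounded vector function $f(\tau_{-i})$. An item has price $\theta\cdot f$. We require that some item has $\theta=0$, and that the item maximizing $v_iX^\sigma-\theta\cdot\E_if$ is almost surely unique. The menu's \emph{value against $V$} is $\E[\theta\cdot f+W^\sigma(V)]$, evaluated at the chosen item.

We claim that every menu has value at most $R^*$ against some $V\in\mathcal V_N$.

Consider the following market. Bidder $i$'s messages are a finite net of the menu that includes the free item, at the menu's prices. The other bidders' messages are ranks, and the chosen slice determines the allocation. For $j\ne i$ and $s\in S$, put
\[
Y_j(s)=\sum_{s'\le s}y_j(s'),\qquad\Delta_j(s)=\E[Y_j(s)\mid\tau_{-j}]-\frac{s+1}N .
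\]
Thus $\Delta_j$ is the excess demand for good ranks, and $\Delta_j(N-1)=0$. For a large $K$, set $\pi_j(s)=K\sum_{s'\ge s}\Delta_j(s')$. Then $\pi_j\cdot y_j=K\Delta_j\cdot Y_j$, and the worst rank is free.

\emph{Existence.} Extend the allocation rule $x$ multilinearly to lotteries. On profiles of strategies in $L^2$, define
\[
T_j(y)=\E_j\big[\pi_j+2\eta y_j-v_j\nabla_{y_j}x_j\big],
\]
where for $j\ne i$ the price $\pi_j$ depends on the strategy $y_j$ as above. Multiply $T_i$ by a weight $L$. The operator $T$ is Lipschitz.

For two profiles, let $d_1$, $d_2$ and $d_3$ be the $L^2$ distances between their $y_i$, their $y_{-i}$, and their $(\Delta_j)_{j\ne i}$. Expand the change in $\nabla_{y_j}x_j$ one opponent $k$ at a time. In the resulting term of $\langle Ty-Ty',y-y'\rangle$, all factors other than $y_k-y'_k$ are functions of $\tau_{-k}$. We may therefore replace $y_k-y'_k$ by its expectation given $\tau_{-k}$. This has norm at most $2d_3$ if $k\ne i$, and at most $d_1$ if $k=i$. Hence
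\[
\langle Ty-Ty',y-y'\rangle\ge2L\eta d_1^2+2\eta d_2^2+Kd_3^2-C'(Ld_1d_3+d_2d_3+d_1d_2),
\]
where $C'$ does not depend on $L$ or $K$. Choosing $L$ large, and then $K$ large, makes $T$ strongly monotone. By (F2) and the concavity of payoffs, there is a profile of mutual best replies. Every bidder has a free message, so it is a market equilibrium.

\emph{Revenue.} Below, $C$ depends only on $n$ and $N$. Bidder $j\ne i$ could move from each rank $s$ to $s-1$ with probability $\varepsilon s$. This adds $\varepsilon(s+1)(Y_j(s+1)-Y_j(s))$ to $Y_j(s)$ for $s\le N-2$. Her first-order condition, in expectation, is
\[
\E[v_jD_jx_j]-C\eta\le K\,\E\sum_{s\le N-2}\Delta_j(s)\,(s+1)\Big(\frac1N+\Delta_j(s+1)-\Delta_j(s)\Big).
\]
We have
\[
\sum_{s\le N-2}(s+1)\Delta_j(s)\big(\Delta_j(s+1)-\Delta_j(s)\big)\le\frac12\sum_{s\le N-2}(s+1)\big(\Delta_j(s+1)^2-\Delta_j(s)^2\big)\le0 .
\]
Also $\E[\pi_j\cdot y_j]=K\,\E\sum_s\Delta_j(s)\big(\Delta_j(s)+(s+1)/N\big)$. Therefore
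\begin{equation}\label{eq:police}
\E[\pi_j\cdot y_j]\ \ge\ \E[v_jD_jx_j]-C\eta+K\,\E|\Delta_j|^2 .
\end{equation}
The left side is at most $2$ by participation, so $\E|\Delta_j|^2\le C/K$.

Now let the mesh of the net and $\eta$ tend to zero, and let $K\to\infty$ fast enough for existence. In any expectation whose other factors are bounded functions of $\tau_{-k}$, we may replace $y_k$, for $k\ne i$, by the uniform lottery at a vanishing cost. In the same way, bidder $i$'s belief about $s_{-i}$ tends to the uniform law in probability. By compactness and uniqueness, her average item converges in $L^2$ to her choice from the menu.

For $j\ne i$, the variables $N\,\E_i[v_jy_j(s)]$ lie in $\mathcal H$ and average to $\E_iv_j$. They lie between $0$ and $N\,\E_iy_j(s)$, which tends to $1$. Along a subsequence they therefore converge weakly to some $V\in\mathcal V_N$. Replacing $y_k$ by the uniform lottery for $k\ne i,j$, and conditioning on $\tau_i$, shows that $\sum_{j\ne i}\E[v_jD_jx_j]\to\E W^\sigma(V)$. By \eqref{eq:police}, the lower limit of net revenue is at least the menu's value against $V$. This proves the claim.

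A lottery between two menus, in which bidder $i$ picks an item from each, is again a menu. By (F1), there is a single $V^N\in\mathcal V_N$ against which \emph{every} menu has value at most $R^*$.

\paragraph{Step 2: The limit of $V^N$.}
Take a rank rule $x$, and define $Y_i$ and $\Delta_i$ as in Step 1. Let the strategy $y_i$ maximize the strictly concave functional
\[
\E\Big[v_iX_i\cdot y_i+\eta(1-|y_i|^2)-\frac K2|\Delta_i|^2\Big].
\]
Hold the resulting $\Delta_i$ fixed. Offer each lottery $y$ on $S$, with cumulative vector $Y$, as the slice $\sum_sy(s)x(s,\cdot)$ at price $K\Delta_i\cdot Y-\eta(1-|y|^2)$. This is a menu, and by the first-order condition bidder $i$ chooses $y_i$. So \eqref{eq:police} holds for her, with $DX_i$ in place of $D_jx_j$.

Let $\eta\to0$ and $K\to\infty$. Then $\Delta_i\to0$, so $\E[y_i(s)h]\to\E h/N$ for every $h\in\mathcal H$. Along a subsequence, $N\,\E[v_iy_i(s)]$ converges to a function $\bar V_i:S\to[0,1]$ with average $m_i$. Writing $\bar V_j=\E V^N_j$ for $j\ne i$, we obtain from Step 1 that
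\[
\sum_{j=1}^n\avg(\bar V_j\,DX_j)\le R^* .
\]
By (F1), one such $\bar V_i$ works for all $x$. Lemma \ref{lem:rank} now gives revenue curves $\Phi^N_j$, with means at least $m_j-1/N$, such that $\E\max_j(\Phi^N_j)'(U_j)\le R^*$.

Pass to a subsequence of $N$ along which these curves converge uniformly to curves $\Phi_j$. Their slopes then converge almost everywhere. We may also assume that, for $j\ne i$, the functions $V^N_j(\lceil Nu\rceil)$ of $(u,\tau_i)$ converge weakly in $L^2$ to a function $V_j(u)$. Then
\[
0\le V_j\le1,\qquad\int_0^1V_j(u)\,du=\E_iv_j,\qquad u\,\E V_j(u)\le\Phi_j(u).
\]
Lemma \ref{lem:curve} identifies $\Phi_j$ for active $j$. Its mean is $m_j$, so the last inequality is an equality almost everywhere. Hence, for active $j\ne i$ and almost every $u$,
\begin{equation}\label{eq:V}
V_j(u)=1\ \text{ a.s.\ if }u<q_j,\qquad u\,\E V_j(u)-q_j=(1-\gamma)(u-q_j)\ \text{ if }u>q_j .
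\end{equation}

\paragraph{Step 3: The cost of not selling to bidder $i$.}
Consider the weak limits of pairs $(X^{\sigma_N},W^{\sigma_N}(V^N))$ along our subsequence. They form a convex subset of $\mathbb R\times\mathcal H$. Let $\mathcal K$ be its closure, which is also weakly closed.

Identify rank $s_j$ with the quantile $u_j=s_j/N$. Suppose that a slice serves $j$ when $b\le u_j<b'$ and the other ranks lie in an event of probability $\beta$. In the limit, this contributes $\beta(b'V_j(b')-bV_j(b))$ to $W$, provided that nonzero thresholds are drawn from bounded densities, rounded up to the grid, and averaged over.

In each slice below, the good first goes to the first active $j\ne i$ with $u_j<q_j$, if there is one. To be precise, we draw these thresholds just below $q_j$, where $V_j=1$, and take a limit in $\mathcal K$. Let $P=\prod_{j\ne i}p_j>0$. This first round contributes $1-P$ to $W$ and leaves the good unsold with probability $P$. Giving the unsold good to bidder $i$ shows that $(P,1-P)\in\mathcal K$.

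Call $A\in\mathcal H$ a \emph{cost} if $(0,1-PA)\in\mathcal K$. Costs form a convex set. We need three bounded examples.
\begin{itemize}
\item[(a)] Keeping the unsold good gives the cost $1$.
\item[(b)] Giving it to an active $k\ne i$ when $u_k<b$ gives $1-(bV_k(b)-q_k)/p_k$. Draw $b$ ever closer to $1$ and take a weak limit. By \eqref{eq:V}, this is a cost $A_k$ with mean $\gamma$.
\item[(c)] Give it to an active $j\ne i$ when $u_j<b$. Otherwise use (a), or use (b) with $k\ne j$, and denote that cost by $A$. This gives
\[
A+\big[b(1-V_j(b))-(b-q_j)A\big]/p_j .
\]
Draw $b$ with density proportional to $1/b$ on $(q_j,1)$. Since $\int_{q_j}^1(1-V_j)=\E_ic_j$ and $\int_{q_j}^1(1-q_j/b)\,db=H(p_j)$, we obtain the cost
\begin{equation}\label{eq:cost}
A+\frac{\E_ic_j-H(p_j)A}{p_j\ln(1/q_j)} .
\end{equation}
By \eqref{eq:p}, it has mean $\gamma$ if $A$ does.
\end{itemize}

\paragraph{Step 4: Posted prices.}
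We claim that, for all costs $A,A'$ and all $\pi\in\mathcal H$,
\begin{equation}\label{eq:post}
\E\big[\pi\,\one\{c_i\le\pi\}+\min\{A,A'\}\,\one\{c_i>\pi\}\big]\ \ge\ \gamma p_i .
\end{equation}

Consider a finite list of pairs $(X^l,W^l)$ with prices $\pi^l\in\mathcal H$, where $\pi^0=0$. Call it \emph{strict} if $v_iX^l-\pi^l$ almost surely has a unique maximizer $l$. Its value is $\E[\pi^l+W^l]$ at that maximizer. Any list becomes strict when almost any constants are added to the prices with $l\ne0$. If strict lists converge to a strict list, with prices converging in $L^2$ and pairs weakly, then the choices converge in probability, and so the values converge. Step 1 therefore implies that every strict list with pairs in $\mathcal K$ has value at most $R^*=1-\gamma p_iP$.

Suppose first that $\Pb(c_i=\pi)=0$. Offer $(0,1-PA)$ for free, $(P,1-P)$ at price $P(1-\pi)$, and $(0,1-PA')$ at price $\varepsilon(A'-A)+\varepsilon'$. Choose $\varepsilon'\in(0,\varepsilon^2)$ so that the list is strict. As $\varepsilon\to0$, its value tends to one minus $P$ times the left side of \eqref{eq:post}. This proves the claim for such $\pi$. For general $\pi$, add suitable constants that decrease to zero.

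\paragraph{Step 5: The distribution of bidder $i$'s shortfall.}
If $\gamma=1$, put $A^i=1$. If $\gamma<1$, bidder $i$ has at least two active opponents. In that case let $A^i$ be the average of all the costs $A_k$ and all the costs \eqref{eq:cost} built on them. In both cases $\E A^i=\gamma$.

Suppose first that $i$ is inactive and $\gamma<1$. With $\pi=-1$, inequality \eqref{eq:post} shows that all costs with mean $\gamma$ coincide. By \eqref{eq:cost}, $A^i=\E_i\bar c$. With $\pi=A^i-\varepsilon$, it shows that $c_i>A^i-\varepsilon$ almost surely. This proves (T2) when $\gamma<1$.

Now let $i$ be active, and let $A$ be any cost with mean $\gamma$. Define $\mathcal S(\pi)=\E[(A-\pi)\one\{c_i\le\pi\}]$. By \eqref{eq:post}, $\mathcal S(\pi)\le\gamma q_i$. On the other hand,
\[
\int_0^{p_i}\frac{\mathcal S(\rho A)}{1-\rho}\,d\rho=\E(p_iA-c_i)^+\ge\gamma\big(p_i-H(p_i)\big)=\int_0^{p_i}\frac{\gamma q_i}{1-\rho}\,d\rho .
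\]
So equality holds throughout, which gives
\begin{equation}\label{eq:eq}
c_i\le p_iA\ \text{ a.s.},\qquad\mathcal S(\rho A)=\gamma q_i\ \text{ for almost every }\rho\in(0,p_i).
\end{equation}
In particular $A\ge0$. Use $\pi=\rho A$ in \eqref{eq:post} and let $\rho\downarrow0$. This shows that $A\le A'$ on $\{c_i>0\}$ for every cost $A'$, so all costs with mean $\gamma$ agree there. When $\gamma<1$, examples (a) and (c) now give
\begin{equation}\label{eq:link}
A^i\le1\quad\text{and}\quad\E_ic_j=H(p_j)A^i\qquad\text{on }\{c_i>0\},\text{ for every active }j\ne i .
\end{equation}
Moreover, on $\{A^i=0\}$ all the nonnegative costs in the average vanish. By \eqref{eq:cost}, $\E_ic_j=0$ there for every active $j\ne i$.

Take $A=A^i$. Define $\xi_i=c_i/A^i$, with $\xi_i=0$ when $A^i=0$. By \eqref{eq:eq}, $\E[A^i\one\{\xi_i\le\rho\}]$ tends to $\gamma$ as $\rho\uparrow p_i$. Hence $\xi_i<p_i$ almost surely.

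Let $f\ge0$ be a bounded function of $\tau_{-i}$, and let $g\ge0$ be continuous with compact support in $(0,p_i)$. By \eqref{eq:eq}, the function
\[
\varepsilon\mapsto\int g(\rho)\,\mathcal S(\rho A^i+\varepsilon\E_if)\,d\rho
\]
is maximized at zero. Integrate over $\rho$ inside the expectation. Where $A^i>0$, the derivative of the resulting integrand in $\varepsilon$ is
\[
\E_if\cdot\Big[(1-\xi_i)\,g(\xi^\varepsilon)-\int_{\xi^\varepsilon}^\infty g\Big],\qquad\xi^\varepsilon=\xi_i-\varepsilon\,\E_if/A^i,
\]
which is bounded. Where $A^i=0$, the integrand is $-\varepsilon\,\E_if\int g$ for $\varepsilon\ge0$. The right derivative at zero therefore gives
\[
\E\Big[f\cdot\Big((1-\xi_i)g(\xi_i)-\int_{\xi_i}^\infty g\Big)\Big]\le0 .
\]
If $\E_if=0$ on $\{A^i=0\}$, the derivative is two-sided and equality holds.

With $\Psi(\rho)=\E[f\one\{\xi_i\le\rho\}]$, the left side equals $\int g\,d[(1-\rho)\Psi(\rho)]$. So $(1-\rho)\Psi(\rho)$ is nonincreasing on $[0,p_i)$, and is constant in the two-sided case. Its limit at $p_i$ is $q_i\E f$. We conclude that
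\begin{equation}\label{eq:cond}
\Pb(\xi_i\le\rho\mid\tau_{-i})\ \ge\ \frac{q_i}{1-\rho},\qquad0\le\rho\le p_i .
\end{equation}
Equality holds almost surely if $\gamma=1$. If $\gamma<1$, it holds on the event that some other active bidder has $c_j>0$.

\paragraph{Step 6: A common scale.}
Suppose that $\gamma=1$. Then each active shortfall $c_i=\xi_i$ is independent of $\tau_{-i}$ and has the law \eqref{eq:r}, which gives (T1). An inactive bidder has mean zero, so $c_k=1=\E_k\bar c$, which gives (T2).

Suppose that $\gamma<1$. For distinct active $i$ and $j$, apply \eqref{eq:link} and then \eqref{eq:cond} for bidder $j$:
\[
\E[A^iA^j\xi_i\xi_j]=\E[A^i\xi_i\,c_j]=H(p_j)\,\E[(A^i)^2\xi_i]=\E[(A^i)^2\xi_i\xi_j].
\]
The same holds with $i$ and $j$ exchanged, so $\E[(A^i-A^j)^2\xi_i\xi_j]=0$. Thus $A^i=A^j$ whenever both shortfalls are positive.

Fix a bidder $k$ and condition on $\tau_k$. Let $J$ be the set of her active opponents, so that $|J|\ge2$. For $j\in J$, let $\nu_j$ be the law of $(A^j,\xi_j)$ restricted to $\{\xi_j>0\}$. On that event, \eqref{eq:cond} shows that the variables $\xi_l$, for $l\in J\setminus\{j\}$, have the laws \eqref{eq:r} and are independent of each other and of $(A^j,\xi_j)$. Moreover $c_l=A^j\xi_l$ there.

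Compare the descriptions given by $j$ and by $l$ on $\{\xi_j>0,\xi_l>0\}$. They show that there is one measure $\nu$ on $(0,1]$ such that each $\nu_j$ is the product of $\nu$ and the law of $r_j$ restricted to $\{r_j>0\}$. By \eqref{eq:cond}, the mass of $\nu$ is $\Pb(\xi_j>0\mid\tau_k)/p_j\le1$. Put the remaining mass at scale zero. The law of $(c_j)_{j\in J}$ then agrees with the corresponding marginal of $\int G^{p,\gamma'}\nu(d\gamma')$ away from the origin, and hence everywhere. This proves (T1). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection{Revenue in every equilibrium}

Let $\mathcal F_j$ be generated by bidder $j$'s type and action. Almost surely nobody challenges, since raising $d$ is profitable. It follows that almost surely nobody is fined, since a bidder who expects a fine with positive probability gains from a challenge with large $d$.

Suppose that bidder $i$ opts out with positive probability. On that event any other bidder $j$ also opts out, since she is not fined. She could instead name a score auction that $i$ names with probability zero, and challenge. This pays at least $2\Pb(i\text{ opts out}\mid\mathcal F_j)-1/d$, which is positive for large $d$. Hence almost surely all bidders stay and name the same plan.

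Let $(p,\gamma)$ be the parameters of $m$. We show that, conditional on the plan, expected revenue is at least the expectation of $\Lambda_p(v)$. The bound then follows from \eqref{eq:touch}. For a sale it is immediate, since $\Lambda_p\le1$.

\paragraph{Audited markets.}
Restrict attention to the event that the plan has given message sets and a given $B$. There are countably many such events. Each is known to every bidder, and payments on it are bounded.

A change in $w_j$, in $\hat\pi_j$, or in a single $z^k$ does not affect $(\hat R,\hat m)$. It affects the sender only through the value test or through the reward for that forecast. Therefore, almost surely,
\[
w_j=v_j,\qquad\hat\pi_j=\E[\pi_j\mid\mathcal F_j],\qquad z^k=\E[z^{k-1}+\zeta_{k-1}\mid\mathcal F_{k\bmod n}].
\]
Let $\mathcal C$ be the intersection of the completed $\mathcal F_j$. Applying (F3) to each residue class of $k$ gives
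\begin{equation}\label{eq:limit}
(\hat R,\hat m)=\E\Big[\Big(\sum_j\pi_j\cdot y_j,\ v\Big)\ \Big|\ \mathcal C\Big].
\end{equation}
The plan is $\mathcal C$-measurable, and the value test earns a nonnegative amount. So revenue conditional on $\mathcal C$ is at least the left side of \eqref{eq:audit}. Since nobody is fined, it is at least $R^*(\hat m)\ge\Lambda_p(\hat m)=\E[\Lambda_p(v)\mid\mathcal C]$.

\paragraph{Score auctions.}
Condition on the named vector $p'$, and let activity and the variables $r_j$ refer to $p'$. Mixtures of the laws $G^{p',\gamma'}$, over $\gamma'\in\Gamma(p')$, form a weakly compact convex set, and so do their marginals. No bet is profitable. By the separation theorem, each bidder's belief about her active opponents' reports is such a mixture.

We claim that the joint law of all the reports is also a mixture. If $\Gamma(p')=\{1\}$, each report has the right marginal and is independent of the others, which proves the claim. In this case put $\gamma_j=1$ for all $j$.

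Otherwise, take distinct active bidders $j,k,l$. The moments of $\gamma'r_l$ determine those of $\gamma'$, so each bidder's mixing measure is unique. Draw $\gamma_j$ and $\gamma_k$ from the mixing measures of $j$ and $k$. For bounded $\phi$ and integers $h\ge0$, computing from the two bidders' beliefs gives
\[
\E[\phi(\hat c_j)\gamma_j^h]\,\E r_l^h=\E[\phi(\hat c_j)\hat c_l^{\,h}]=\E[\phi(\gamma_kr_j)\gamma_k^h]\,\E r_l^h ,
\]
where $r_j$ is independent of $\gamma_k$. So $(\hat c_j,\gamma_j)$ has the law of $(\gamma_kr_j,\gamma_k)$. Together with bidder $j$'s belief, this proves the claim.

Let $\bar\gamma$ be the mean scale of the mixture. Revenue is $1-\bar\gamma\prod_jp'_j$.

An active bidder $j$ has $\hat c_j/p'_j\le\gamma_j$ almost surely, and given $\gamma_j$ the lowest competing score has support $[0,\gamma_j]$. If $c_j<\hat c_j$, she would gain by reporting $c_j$. Hence $\E c_j\ge\E\hat c_j=\bar\gamma H(p'_j)$. An inactive bidder $k$ does not gain by demanding the good, so $\E c_k\ge\bar\gamma=\bar\gamma H(p'_k)$. Lemma \ref{lem:aff} now shows that revenue is at least $\Lambda_p(\E v)$.

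\subsubsection{Existence of an undominated equilibrium}

\paragraph{Reduction to real types.}
For each $j$, start from a countable algebra that generates $\sigma(v_j)$. Enlarge it so that it measures bidder $j$'s conditional probabilities of all rectangles from the others' algebras. Repeat this countably many times. The resulting $\sigma$-field is generated by a variable in $[0,1]$. That variable determines both $v_j$ and bidder $j$'s belief about the corresponding variables of her opponents. It therefore suffices to treat types in $[0,1]$.

The common knowledge $\sigma$-field is generated, up to null sets, by a real variable $\omega$. This variable is almost surely a Borel function of each bidder's type. Disintegrate the prior into environments $Q_\omega$ with means $m(\omega)$. For almost every $\omega$, beliefs under $Q_\omega$ are the same as under the prior.

\paragraph{Strategies.}
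Nobody opts out or challenges. If $m_j(\omega)=1$ for some $j$, all name the sale to the first such bidder.

Otherwise, suppose that $Q_\omega$ has a market equilibrium with net revenue above $R^*(m(\omega))$. All bidders name that market, a bound $B$ on its prices, and a $\delta$ small enough for \eqref{eq:audit} to hold at $\hat R=\sum_j\E_{Q_\omega}[\pi_j\cdot y_j]$ and $\hat m=m(\omega)$. Each uses her type as her label, submits the next bidder's equilibrium price function, and plays her equilibrium lottery. She reports her value and her forecasts truthfully. By \eqref{eq:limit}, the audit is passed.

These choices can be made measurably in $\omega$. Every price function or strategy is, $Q_\omega$-almost everywhere, the limit of a sequence of rational step functions, and such sequences form a Polish space. Best replies and participation can be tested on rational intervals of types and against rational lotteries. The requirements thus reduce to countably many conditions on $Q_\omega$-integrals, each Borel in $\omega$, the plan and the sequences. Apply (F4) and modify the selection on a null set.

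In all remaining cases $Q_\omega$ is tight, by Lemma \ref{lem:dich}. All bidders name the score auction for the parameters of $m(\omega)$, and active bidders report their true shortfalls. By (T1), these lie in $[0,p_j]$.

\paragraph{Optimality.}
Interim payoffs are nonnegative, so opting out is not profitable. Naming another plan gives a strictly negative payoff.

Under the agreed plan, the prescribed reports are optimal. In the score auction they are dominant. In an audited market, a bidder's label and the prices she sets never affect her own payoff. Her other reports uniquely maximize her payoffs from the market, the value test and the forecasts, and they incur no fine. Bets and demands have nonpositive expected payoffs by (T1) and (T2), so any challenge is strictly worse. The profile is therefore an equilibrium.

A strategy that weakly dominated bidder $j$'s would be a best reply to this equilibrium. Almost surely it would either opt out, or name the agreed plan without a challenge. If it opted out with positive probability, it would do strictly worse against opponents who all opt out. So it can differ only in labels, in the prices it sets, or in reports to the score auction. No such change is ever strictly better. The equilibrium is therefore in undominated strategies.

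Theorem \ref{thm:upper} completes the saddle point. \qed

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}

Let $V_j$ range over the functions $S\to[0,1]$ with average $m_j$. By Lemmas \ref{lem:curve} and \ref{lem:rank} and (F1), for large $N$ there is a rank rule $x$ with
\[
\sum_j\min_{V_j}\avg(V_j\,DX_j)\ge R^*(m)-\varepsilon/3 .
\]
By linear programming duality, the $j$th minimum equals $\lambda_jm_j-\avg h_j$ for some $\lambda_j$, where $h_j=(\lambda_j-DX_j)^+$.

Each bidder reports a rank $s_j$ and a value $w_j$ from a finite grid that contains zero. With probability $\varepsilon/3$, which we may assume is below one, the seller runs the value test. Otherwise he allocates according to $x(s)$ and charges the following payments.

The function $DX_k(s_k)-D_kx_k(s)$ has average zero over $s_{-k}$. Averaging out one coordinate at a time, write it as $\sum_{j\ne k}f_{kj}(s)$, where $f_{kj}$ has average zero over $s_j$. Set
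\[
g_j(s)=h_j(s_j)-\avg h_j+\sum_{k\ne j}w_kf_{kj}(s),\qquad t_j(s)=\frac1{s_j+1}\sum_{s'\le s_j}g_j(s',s_{-j}).
\]
Then $t_j-D_jt_j=g_j$, and $t_j=0$ at the worst rank. The action with $w_j=0$ and $s_j=N-1$ therefore has payoff identically zero. Moreover,
\[
\sum_j\big(t_j-D_jt_j+w_jD_jx_j\big)=\sum_j\big(w_jDX_j+h_j-\avg h_j\big)\ge\sum_j\big(\lambda_jw_j-\avg h_j\big).
\]

The report $w_j$ matters to bidder $j$ only in the value test, so in equilibrium it is a grid point nearest to $v_j$. Moving from rank $s_j$ to $s_j-1$ with probability $s_j/N$ is not profitable, so $\E[v_jD_jx_j-D_jt_j]\le0$. For a fine enough grid, it follows that $\E\sum_jt_j\ge R^*(m)-2\varepsilon/3$. The value test earns a nonnegative amount, so total revenue is at least $R^*(m)-\varepsilon$. \qed

\end{document}
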